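\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ua}{\underline{a}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Feedback equilibria of many-insurer robust games]{Regular symmetric feedback equilibria of many-insurer robust games: sharp threshold, value set and mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the robust reinsurance and investment game of Guan, Liang and Xia, in certainty-equivalent form, for $n$ identical insurers in an incomplete $4/2$ market. We study its regular equilibria. These are symmetric nondegenerate feedback rules in time, average wealth and variance whose value is a strong solution of the HJBI system, and each of them is an exact Markov perfect equilibrium. For every $n\geqslant2$ there is an explicit threshold $\theta_n\in(1/2,1)$ for the competition weight. Up to the threshold, the known closed-form equilibrium is the only regular one. Beyond it, there is a continuum. For $n$ above an explicit bound, we determine the closure of the set of their values. It is an interval whose lower end is the closed-form value and whose upper end solves a Bellman equation in which the whole industry may switch to full reinsurance and cash. These intervals converge at rate $1/n$, and the robust mean-field game accounts for all limits of regular equilibria if and only if the weight is at most $\lim\theta_n$. Ambiguity aversion towards idiosyncratic claims lowers the threshold, and ambiguity aversion towards common claims raises it. Above the limiting threshold, the smallest mandatory retention that restores uniqueness is of exact order $1/n$.
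\end{abstract}

\maketitle

\section{\bf Introduction}

Games of relative performance are among the few stochastic differential games that can be solved by hand. \citet{ET} and \citet{LZ} treat competing investors, and \citet{BSYY} treat two competing insurers. \citet{GLX} consider $n$ ambiguity-averse insurers who buy proportional reinsurance and invest in a market with $4/2$ stochastic volatility. They solve the coupled Hamilton--Jacobi--Bellman--Isaacs (HJBI) equations in closed form, let $n\to\infty$, and arrive at the equilibrium of a robust mean-field game. More recently, \citet{HK} add a strategic reinsurer and prove convergence of equilibria in constant strategies, and \citet{DLW} construct robust equilibria for an investment and consumption game. The closed-form strategies of \citet{GLX} ignore the wealth of the competitors, although every insurer is judged against it. For their portfolio game, \citet{LZ} leave open whether wealth-dependent feedback equilibria exist.

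The question matters for the mean-field approximation. When players control only their drifts, closed-loop equilibria converge to mean-field equilibria; see \citet{CDLL} and \citet{Lacker}. Reinsurance controls volatility, and these results do not cover it. \citet{BH} obtain convergence rates with controlled volatility through the maximum principle. In the opposite direction, strategies that remember and punish deviations support many payoffs \citep{BCR}, and in ergodic games they lead to several mean-field limits \citep{CR}. None of these works says when the closed-form equilibrium is the only prediction of the HJBI system, or what replaces it when it is not.

We answer both questions for identical insurers who follow a common feedback rule in time, average wealth and variance, and whose value is a strong solution of the HJBI system. We call such equilibria regular (Definition \ref{def:reg}). A deviating insurer may use any admissible adapted strategy. Let $\theta\in(0,1)$ be the competition weight and $\delta$ the risk aversion. Let $\sigma_0^2,\sigma_1^2$ be the common and idiosyncratic claim variances, and $\psi_3,\psi_4$ the corresponding ambiguity aversions. Theorem \ref{thm:threshold} shows, for every $n\geqslant2$, that the regular equilibrium is unique if and only if
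\begin{equation}\label{eq:threshold}
\Big(2\theta-1-\frac{\theta^2}{n}\Big)(\delta+\psi_4)\sigma_1^2\leqslant(1-\theta)^2(\delta+\psi_3)\sigma_0^2+(1-\theta)ke^{-rT},
\end{equation}
where $k$ measures the price of reinsurance. For $n$ above an explicit bound, Theorem \ref{thm:values} identifies the closure of the set of regular equilibrium values. Theorem \ref{thm:mf} finds the limit of this set as $n\to\infty$. It also finds the smallest mandatory retention that removes the additional equilibria. Inequality \eqref{eq:threshold} fails for $n$ copies of either insurer in the numerical study of \citet{GLX}.

The results have a simple economic content. Competition makes the insurers retain too much risk. One insurer has an influence of order $1/n$ on the average wealth, so feedback cannot enforce moderate restraint in a large market. It can enforce almost complete withdrawal from risk. When everybody retains a share of order $1/n$, the average is so quiet that a single insurer who returns to her usual retention disturbs it. Inequality \eqref{eq:threshold} says exactly that universal full reinsurance is no better than the competitive retention.

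Analytically, the HJBI system reduces to one equation that is not monotone in the second derivative with respect to the average wealth. Infinitely many solutions of forward--backward parabolic equations were first constructed by \citet{Hollig}, and \citet{Zhang} obtained such solutions through differential inclusions. Our oscillation lemma is an elementary instance of this method of convex integration; see \citet{DM}, and \citet{DS} for the type of iteration we use. Our upper bound follows the idea of \citet{AMP} and \citet{SS} that symmetric incentives must be paid for by destroying value. The new ingredient is the exact identity \eqref{eq:identity}, which makes the construction and the upper bound meet.

Section 2 describes the market. Section 3 defines the game and states a verification theorem. Section 4 contains the results for $n$ insurers, and Section 5 passes to the limit. Section 6 evaluates the thresholds and Section 7 concludes. The proofs are given in the appendices.

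\section{\bf Financial model}

We use the model of \citet{GLX} with $n\geqslant2$ insurers who differ only in initial wealth. Fix a horizon $T>0$ and an interest rate $r\geqslant0$, and put $g(t)=e^{r(T-t)}$. Let $\mathbf W=(W,B,\tilde W,\hat W_1,\dots,\hat W_n)$ be a standard Brownian motion. The stock has volatility $\Sigma=\mathsf a\sqrt Z+\mathsf b/\sqrt Z>0$, and
\begin{equation}\label{eq:Z}
\frac{\rd S}{S}=(r+m\sqrt Z\,\Sigma)\rd t+\Sigma\,\rd W,\qquad
\rd Z=\kappa(\bar Z-Z)\rd t+\nu\sqrt Z\big(\rho\,\rd W+\sqrt{1-\rho^2}\,\rd B\big).
\end{equation}
We assume $\kappa,\bar Z,\nu>0$, the Feller condition $2\kappa\bar Z>\nu^2$, and $|\rho|<1$.

Idiosyncratic and common claims arrive with intensities $\lambda,\hat\lambda>0$, and their sizes have first and second moments $\mu_1,\mu_2>0$. The safety loadings of the insurers and the reinsurer are $\eta,\hat\eta>0$. Reinsurance is priced by the variance principle. Set
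\[
\sigma_0^2=\hat\lambda\mu_1^2,\qquad \sigma_1^2=(\lambda+\hat\lambda)\mu_2-\sigma_0^2>0,\qquad \bar\sigma_n^2=\sigma_0^2+\sigma_1^2/n,
\]
\[
k=2\hat\eta(\lambda+\hat\lambda)\mu_2,\qquad b(a)=\eta(\lambda+\hat\lambda)\mu_1-\tfrac k2(1-a)^2 .
\]

Insurer $i$ retains a share $a_i\in[\ua,1]$ of her claims. The original model has $\ua=0$, and $\ua>0$ represents a mandatory minimum retention. Let $X_i$ be $g$ times her wealth, and let $\pi_i$ be $g\Sigma$ times the amount she holds in the stock. In the diffusion approximation,
\begin{equation}\label{eq:X}
\rd X_i=\big[g\,b(a_i)+m\sqrt Z\,\pi_i\big]\rd t+\pi_i\,\rd W+g\,a_i\big(\sigma_0\,\rd\tilde W+\sigma_1\,\rd\hat W_i\big).
\end{equation}
We write $\bar X,\bar x,\bar a,\bar\pi$ for averages over the $n$ insurers. The letter $C$ denotes a finite constant that may change from line to line.

\section{\bf Robust $n$-insurer game}

A \emph{play} from $(t,x,z)$ is a filtered probability space carrying $\mathbf W$, progressively measurable controls with $a_j\in[\ua,1]$ and $|\pi_j|\leqslant C(1+\sqrt Z)$, and a solution of \eqref{eq:Z}--\eqref{eq:X} with $(X(t),Z(t))=(x,z)$. A \emph{distortion} is a progressively measurable $h$ with values in $\R^{n+3}$ and $|h|\leqslant C(1+\sqrt Z)$. It defines a probability $\mathbb Q^h$ under which $\mathbf W^h=\mathbf W-\int h\,\rd s$ is a Brownian motion; see Appendix \ref{app:ver}.

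Fix $\theta\in(0,1)$ and $\delta>0$. Let $\psi_1,\dots,\psi_4\geqslant0$ be the ambiguity aversions towards equity, volatility, common insurance and idiosyncratic insurance risk. Put $\gamma_j=\delta+\psi_j$ and $\Gamma=\mathrm{diag}(\gamma_1,\gamma_2,\gamma_3,\gamma_4,\dots,\gamma_4)$. The payoff of insurer $i$ is
\begin{equation}\label{eq:J}
J_i=\inf_h\E^{\mathbb Q^h}\Big[X_i(T)-\theta\bar X(T)+\frac12\int_t^Th^\top\Gamma^{-1}h\,\rd s\Big].
\end{equation}

Let $\mathcal D=[0,T]\times\R\times(0,\infty)$, with points $(t,y,z)$. A \emph{feedback rule} is a Borel map $(a,\pi):\mathcal D\to[\ua,1]\times\R$ with $|\pi|\leqslant C(1+\sqrt z)$. An insurer follows it if her control at time $s$ is $(a,\pi)(s,\bar X(s),Z(s))$.

\begin{definition}\label{def:mpe}
A feedback rule is a \emph{Markov perfect equilibrium} with values $u_1,\dots,u_n$ if the following hold for every $(t,x,z)$ and every $i$.
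\begin{enumerate}
\item There is a play in which all insurers follow the rule, and $J_i=u_i(t,x,z)$ in every such play.
\item $J_i\leqslant u_i(t,x,z)$ in every play in which all insurers other than $i$ follow the rule.
\end{enumerate}
\end{definition}

Let $\mathcal A$ be the generator of $(t,X,Z)$, and let $\zeta\in\R^{n+3}$ be the volatility of $u_i(t,X,Z)$. After minimizing over $h$, the HJBI equation of insurer $i$ reads
\begin{equation}\label{eq:hjbi}
\sup_{a_i,\pi_i}\big\{\mathcal Au_i-\tfrac12\zeta^\top\Gamma\zeta\big\}=0,\qquad u_i(T,x,z)=x_i-\theta\bar x .
\end{equation}

\begin{remark}
\citet{GLX} use exponential utility with the value-scaled penalty of \citet{Maenhout}. Substitute $v=-e^{-\delta u_i}/\delta$ in their HJBI operator and divide by $-\delta v$. The component of $\zeta$ with ambiguity aversion $\psi_j$ then contributes $-\frac12(\delta+\psi_j)$ times its square, which gives \eqref{eq:hjbi}. In this sense \eqref{eq:J} is the certainty-equivalent form of their criterion. It requires no exponential moments, so we can allow somewhat larger classes of controls and distortions than they do.
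\end{remark}

A change of $x$ that preserves $\bar x$ does not affect the controls prescribed by a feedback rule. By symmetry, the values therefore have the form
\begin{equation}\label{eq:form}
u_i(t,x,z)=x_i-\theta\bar x+w(t,\bar x,z).
\end{equation}
For a function $w(t,y,z)$ we write
\[
\vartheta=\theta-w_y,\quad \ell=(m-\gamma_1\nu\rho w_z)\sqrt z,\quad \Lambda=\frac{\ell^2}{2\gamma_1},\quad K=\nu\rho\sqrt z\,w_{yz},\quad G=w_{yy},
\]
\[
\cL w=w_t+\kappa(\bar Z-z)w_z+\tfrac12\nu^2zw_{zz}-\tfrac12\big(\gamma_1\rho^2+\gamma_2(1-\rho^2)\big)\nu^2zw_z^2 .
\]
The volatility of \eqref{eq:form} is
\begin{equation}\label{eq:zeta}
\zeta=\Big(\pi_i-\vartheta\bar\pi+\nu\rho\sqrt z\,w_z,\ \nu\sqrt{(1-\rho^2)z}\,w_z,\ g\sigma_0(a_i-\vartheta\bar a),\ \big(g\sigma_1(\mathbf 1_{j=i}-\tfrac\vartheta n)a_j\big)_{j\leqslant n}\Big).
\end{equation}
Hence $\mathcal Au_i-\frac12\zeta^\top\Gamma\zeta=\cL w+R_i+I_i$, where
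\begin{align*}
R_i={}&g\Big[b(a_i)-\frac\vartheta n\sum_jb(a_j)\Big]-\frac{g^2}2\Big[\gamma_3\sigma_0^2(a_i-\vartheta\bar a)^2+\gamma_4\sigma_1^2\sum_j\Big(\mathbf 1_{j=i}-\frac\vartheta n\Big)^2a_j^2\Big]\\
&+\frac{g^2G}2\Big[\sigma_0^2\bar a^2+\frac{\sigma_1^2}{n^2}\sum_ja_j^2\Big],\\
I_i={}&\ell(\pi_i-\vartheta\bar\pi)-\frac{\gamma_1}2(\pi_i-\vartheta\bar\pi)^2+\frac G2\bar\pi^2+K\bar\pi .
\end{align*}
A pair $(a,\pi)\in[\ua,1]\times\R$ is a \emph{stage equilibrium} for $(t,\vartheta,\ell,K,G)$ if it maximizes $R_i+I_i$ over $(a_i,\pi_i)$ when all other insurers use $(a,\pi)$. We write $R$ and $I$ for the values of $R_i$ and $I_i$ when everybody uses $(a,\pi)$.

A \emph{strip} is a set $[0,T]\times\R\times[1/j,j]$. Let $\mathscr W$ be the class of functions $w$ on $\mathcal D$ such that $w,w_y,w_z$ are continuous, $w(T,\cdot)=0$, the weak derivatives $w_t,w_{yy},w_{yz},w_{zz}$ are bounded on every strip, and
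\begin{equation}\label{eq:growth}
|w|\leqslant C(1+z),\qquad |w_y|\leqslant C,\qquad \sqrt z\,|w_z|\leqslant C(1+\sqrt z).
\end{equation}

\begin{definition}\label{def:reg}
A \emph{regular equilibrium} consists of $w\in\mathscr W$ and a feedback rule $(a,\pi)$, with $a$ bounded away from zero on every strip, such that almost everywhere in $\mathcal D$ the pair $(a,\pi)$ is a stage equilibrium and
\begin{equation}\label{eq:main}
\cL w+R+I=0 .
\end{equation}
The \emph{value set} $\mathcal V_n(y,z)$ is the set of numbers $w(0,y,z)$ over all regular equilibria.
\end{definition}

\begin{theorem}[Verification theorem]\label{thm:ver}
Every regular equilibrium is a Markov perfect equilibrium with values \eqref{eq:form}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:ver}.
\end{proof}

\section{\bf Robust $n$-insurer equilibria}

We first recall the closed-form equilibrium of \citet{GLX}. Its retention is
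\[
a_n^*(t)=\frac{k}{k+g(t)\big[(1-\theta)\gamma_3\sigma_0^2+(1-\theta/n)\gamma_4\sigma_1^2\big]}\in(0,1).
\]
This function is nondecreasing, and we assume throughout that $0\leqslant\ua<a_n^*(0)$. When $\vartheta=\theta$ and $G=0$, a common retention $a$ gives $R=f_n(t,a)$, where
\[
f_n(t,a)=(1-\theta)g\,b(a)-\frac{g^2a^2}2\Big[(1-\theta)^2\gamma_3\sigma_0^2+\Big(1-\frac{2\theta-\theta^2}n\Big)\gamma_4\sigma_1^2\Big].
\]
Put $f_n^*(t)=f_n(t,a_n^*(t))$. Let $\beta$ solve
\[
\beta'-(\kappa+m\nu\rho)\beta-\tfrac12\gamma_2(1-\rho^2)\nu^2\beta^2+\frac{m^2}{2\gamma_1}=0,\qquad\beta(T)=0 .
\]
It stays between $0$ and the largest stationary solution, so it exists on $[0,T]$. The closed-form equilibrium is the regular equilibrium given by $a_n^*$ and
\begin{equation}\label{eq:closed}
w_n^*(t,z)=\beta(t)z+\int_t^T\big(\kappa\bar Z\beta+f_n^*\big)\rd s,\qquad \pi^*(t,z)=\frac{(m-\gamma_1\nu\rho\beta(t))\sqrt z}{(1-\theta)\gamma_1}.
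\end{equation}

Two functions govern all other regular equilibria:
\begin{align}
\Delta_n(t)&=f_n(t,0)-f_n^*(t)=\frac{(ga_n^*)^2}2\Big[\Big(2\theta-1-\frac{\theta^2}n\Big)\gamma_4\sigma_1^2-(1-\theta)^2\gamma_3\sigma_0^2-\frac{(1-\theta)k}g\Big],\label{eq:Delta}\\
D_n(t)&=\tfrac12(n-2+\theta)\,k\,g\,a_n^*>0 .\notag
\end{align}
The first is the gain from universal full reinsurance. The second, which is of order $n$, is the cost of providing incentives. Indeed, let $\vartheta=\theta$, let everybody retain $a=\alpha a_n^*$, and let $R'$ be $\partial R_i/\partial a_i$ at this profile. Appendix \ref{app:stage} shows that, whatever the value of $G$,
\begin{equation}\label{eq:identity}
R-f_n^*=(1-\alpha)\big[(1+\alpha)\Delta_n-\alpha D_n\big]+\tfrac12naR' .
\end{equation}
At an interior stage equilibrium $R'=0$, and $\alpha$ falls from $1$ to $0$ as $G$ falls from $0$ to $-\infty$. If $\Delta_n>0$, a very concave value function therefore earns a higher $R$ than a linear one. This cannot happen in a parabolic equation.

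We use two conditions on the parameters.
\begin{itemize}
\item[] \textbf{Condition (I).} $(a_n^*+\ua)\Delta_n\leqslant\ua D_n$ on $[0,T]$.
\item[] \textbf{Condition (II).} $n\geqslant3$ and $\gamma_1\bar\sigma_n^2\,g\,a_n^*\leqslant(1-\rho^2)(n-\theta)k$ on $[0,T]$.
\end{itemize}
Condition (II) holds for all large $n$. When $\ua=0$, Condition (I) is equivalent to \eqref{eq:threshold}, because $g$ is largest at $t=0$. The left side of \eqref{eq:threshold} increases in $\theta$ and the right side decreases. So \eqref{eq:threshold} means $\theta\leqslant\theta_n$, where $\theta_n\in(1/2,1)$ is the unique weight at which equality holds.

\begin{theorem}[Uniqueness threshold]\label{thm:threshold}
Let $n\geqslant2$ and $0\leqslant\ua<a_n^*(0)$.
\begin{enumerate}
\item If Condition (I) holds, then every regular equilibrium has $w=w_n^*$, and $(a,\pi)=(a_n^*,\pi^*)$ almost everywhere.
\item If Condition (I) fails, there is a continuum of regular equilibria with $\inf a>0$ and $w(0,y,z)>w_n^*(0,z)$ for all $(y,z)$. Each $\mathcal V_n(y,z)$ contains a nondegenerate interval with left end $w_n^*(0,z)$.
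\end{enumerate}
In particular, for $\ua=0$ the regular equilibrium is unique if and only if $\theta\leqslant\theta_n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

To describe the whole value set we need a family of equations in $(t,z)$ alone.

\begin{proposition}\label{prop:pde}
Let $d$ be Lipschitz on $[0,T]$ and let $\omega>0$. Put $F(t,\ell)=f_n^*(t)+\Lambda+(d(t)-\omega\Lambda)^+$. The equation
\begin{equation}\label{eq:aux}
\cL\phi+F\big(t,(m-\gamma_1\nu\rho\phi_z)\sqrt z\big)=0
\end{equation}
has a unique solution $\phi=\phi[d,\omega](t,z)$ in $\mathscr W\cap C^{1,2}$. If $d\leqslant0$, then $\phi=w_n^*$. If $\max d>0$, then $\phi(0,z)>w_n^*(0,z)$ for all $z$. For two such equations, possibly with different $n$,
\begin{equation}\label{eq:stab}
\phi_1(t,z)-\phi_2(t,z)\leqslant\int_t^T\sup_\ell\,(F_1-F_2)(s,\ell)\,\rd s .
\end{equation}
\end{proposition}
\begin{proof}
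See Appendix \ref{app:pde}.
\end{proof}

Let $\bar w_n=\phi[\Delta_n,1]$. It solves the Bellman equation
\begin{equation}\label{eq:bellman}
\cL\bar w_n+\max\big\{f_n^*(t)+\Lambda,\ f_n(t,0)\big\}=0,\qquad\bar w_n(T,\cdot)=0 .
\end{equation}
The first alternative is competitive play. In the second, the whole industry reinsures everything and holds only cash.

\begin{theorem}[Value set]\label{thm:values}
Let $\ua=0$ and assume Condition (II). Every regular equilibrium satisfies $w_n^*\leqslant w\leqslant\bar w_n$ on $\mathcal D$. For all $(y,z)$,
\[
\overline{\mathcal V_n(y,z)}=\big[w_n^*(0,z),\ \bar w_n(0,z)\big],
\]
and every point of this interval other than $\bar w_n(0,z)$ belongs to $\mathcal V_n(y,z)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{thm:values}, the closed-form equilibrium is the worst regular equilibrium for the insurers. Full cooperation nevertheless remains out of reach in this class. We have $\partial_af_n(t,0)>0$ and
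\begin{equation}\label{eq:slope}
\partial_af_n(t,a_n^*)=-\theta(1-1/n)\gamma_4\sigma_1^2g^2a_n^*<0 ,
\end{equation}
so $\max_af_n-f_n^*>\Delta_n^+$. A binding agreement on the retention would add $\int_0^T(\max_af_n-f_n^*)\rd t$ to the value. By \eqref{eq:stab}, a regular equilibrium adds at most $\int_0^T\Delta_n^+\rd t$.
\end{remark}

\section{\bf Robust mean-field limit}

Define $a_\infty^*$, $f_\infty$, $\Delta_\infty$, $\theta_\infty$, $w_\infty^*$ and $\bar w_\infty$ by replacing $1/n$ with $0$ above. Proposition \ref{prop:pde} and its proof apply unchanged. The thresholds $\theta_n$ decrease to $\theta_\infty\in(1/2,1)$. The pair $(a_\infty^*,\pi^*)$ is the robust mean-field equilibrium of \citet{GLX} for a population of one type, and $w_\infty^*$ gives its value through \eqref{eq:form}.

\begin{theorem}\label{thm:mf}
In parts (1)--(3) let $\ua=0$.
\begin{enumerate}
\item The Hausdorff distance between $\mathcal V_n(y,z)$ and $[w_\infty^*(0,z),\bar w_\infty(0,z)]$ is $O(1/n)$, uniformly in $(y,z)$.
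\item If $\theta\leqslant\theta_\infty$, the regular equilibrium is unique for every $n$ and converges to the robust mean-field equilibrium.
\item If $\theta>\theta_\infty$, then $\bar w_\infty(0,z)>w_\infty^*(0,z)$ for all $z$. For each $(y,z)$ there are regular equilibria, with retention rules $a^{(n)}$, such that
\[
\liminf_{n\to\infty}\E\int_0^T\big(a_\infty^*(t)-a^{(n)}(t,\bar X(t),Z(t))\big)^+\rd t>0
\]
along any equilibrium plays with $(\bar X(0),Z(0))=(y,z)$.
\item If $\theta>\theta_\infty$ and $n$ is large, a minimum retention $\ua<a_n^*(0)$ makes the regular equilibrium unique if and only if
\[
\ua\geqslant\ua_n:=\max_{[0,T]}\frac{a_n^*\Delta_n}{D_n-\Delta_n}.
\]
Moreover, $n\ua_n\to\frac2k\max_{[0,T]}(\Delta_\infty/g)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Above the threshold, the mean-field game thus supplies only the lower end of the limiting value set, and \eqref{eq:bellman} supplies the upper end. By part (4), any fixed $\ua\in(0,a_\infty^*(0))$ restores convergence of regular equilibria. Hence the limits $\ua\to0$ and $n\to\infty$ do not commute.

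\section{\bf Numerical analysis}

We take the parameters of \citet{GLX}: $T=5$, $r=0.02$, $\rho=-0.7689$, $m=2.9428$, $\hat\lambda=0.6$, $\hat\eta=0.25$ and $(\psi_1,\dots,\psi_4)=(5,7,5,7)$. Their two insurers have $(\lambda,\mu_1,\mu_2,\delta)=(0.9,1,2,1.5)$ and $(2.4,0.5,0.5,1.3)$. They pair one insurer of each type, whereas we take $n$ copies of a single type. Solving the quadratic equation behind \eqref{eq:threshold} gives the following thresholds.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\theta_2$ & $\theta_3$ & $\theta_{10}$ & $\theta_\infty$\\
\hline
Type 1 & 0.62 & 0.59 & 0.55 & 0.54\\
Type 2 & 0.61 & 0.58 & 0.54 & 0.52\\
Type 1 without ambiguity aversion & 0.69 & 0.65 & 0.61 & 0.60\\
\hline
\end{tabular}
\end{center}

Their default weight $\theta=0.7$ exceeds every entry. For type 1 at this weight, Condition (II) holds for all $n\geqslant3$; at $n=3$ and $t=0$ its two sides are about $0.75$ and $1.41$. Also $\Delta_\infty(T)\approx0.0156$. At maturity, withdrawal is therefore the better alternative in the limit of \eqref{eq:bellman} when $z$ is below about $0.023$. Their long-run variance is $\bar Z=0.0328$.

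The two kinds of insurance ambiguity act in opposite directions. By \eqref{eq:threshold}, $\theta_n$ decreases in $\psi_4$ and increases in $\psi_3$. We have $\theta_\infty\to1/2$ as $\psi_4\to\infty$, and $\theta_\infty\to1$ as $\psi_3\to\infty$. The threshold does not depend on $\psi_1$, $\psi_2$ or the stock.

\section{\bf Conclusion}

For identical insurers, we have found exactly when the closed-form equilibrium is the only regular one. For large markets we have also determined the closure of the value set and its mean-field limit. Above the threshold there is a second kind of herd behavior, in which the industry withdraws from risk together.

The additional equilibria withstand all admissible deviations, but their feedback rules are only shown to be Borel, and their plays are weak solutions. Our uniqueness statements and bounds concern regular equilibria only. We do not treat heterogeneous insurers, asymmetric rules, or rules that depend on individual wealths.

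\appendix

\section{\bf Proof of Theorem \ref{thm:ver}}\label{app:ver}

\emph{Distortions.} Stop $h$ at $\tau_j=\inf\{s:Z(s)\geqslant j\}$. Under the resulting measure, the drift of $Z$ is at most $C(1+Z)$. By Gronwall's lemma, the mean of $Z(s\wedge\tau_j)$ is bounded uniformly in $s$ and $j$, so $\{\tau_j\leqslant T\}$ has probability $O(1/j)$. Hence the stochastic exponential of $\int h\cdot\rd\mathbf W$ is a martingale, and $\sup_s\E^{\mathbb Q^h}Z(s)<\infty$.

\emph{Existence of a play.} Suppose all insurers follow the rule. While $Z\in[1/j,j]$, the coefficients of $(X,Z)$ are bounded and the diffusion matrix is uniformly positive definite. Equations with bounded Borel coefficients and uniformly nondegenerate diffusion have weak solutions \citep[Theorem 2.6.1]{Krylov}. Apply this with the coefficients modified outside $\{1/j\leqslant z\leqslant j\}$. By the Feller condition, the probability of leaving that set tends to zero. The laws are therefore tight, and Krylov's estimate shows, as in the proof of that theorem, that every limit solves the original equation.

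\emph{Payoffs.} Consider a play in which all $j\neq i$ follow the rule. The noises $B$ and $\hat W_j$, $j\neq i$, make $(\bar X,Z)$ uniformly nondegenerate on strips, whatever insurer $i$ does. Thus $(s,\bar X,Z)$ spends no time in Lebesgue null sets, and It\^o's formula holds for $w$ with its weak derivatives \citep[Theorem 2.10.1]{Krylov}. For every distortion $h$,
\begin{multline}\label{eq:ito}
X_i(T)-\theta\bar X(T)+\frac12\int_t^Th^\top\Gamma^{-1}h\,\rd s=u_i(t,x,z)+\int_t^T\zeta\cdot\rd\mathbf W^h\\
+\int_t^T\Big(\cL w+R_i+I_i+\frac12\big|\Gamma^{-1/2}h+\Gamma^{1/2}\zeta\big|^2\Big)\rd s .
\end{multline}
By \eqref{eq:zeta} and \eqref{eq:growth}, $|\zeta|\leqslant C(1+\sqrt Z)$. So the stochastic integral is a $\mathbb Q^h$-martingale, and $-\Gamma\zeta$ is a distortion. Since $\cL w+R_i+I_i\leqslant0$, the choice $h=-\Gamma\zeta$ gives $J_i\leqslant u_i$. If insurer $i$ also follows the rule, then $\cL w+R_i+I_i=0$, and \eqref{eq:ito} gives $J_i=u_i$. \qed

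\section{\bf The stage game}\label{app:stage}

Let $\vartheta\in(0,1)$ and $p=1-\vartheta/n$. At a symmetric profile,
\begin{equation}\label{eq:Rprime}
R'=gpk-Ea,\qquad E=gpk+g^2p\big[(1-\vartheta)\gamma_3\sigma_0^2+p\gamma_4\sigma_1^2\big]-g^2G\bar\sigma_n^2/n .
\end{equation}
At a stage equilibrium, $R'\leqslant0$ if $a<1$, and $R'\geqslant0$ if $a>\ua$. Put $G^\sharp=\gamma_1(1-\vartheta)(n-\vartheta)$.

\begin{lemma}\label{lem:select}
Let $\vartheta\in(0,1)$ and $G\leqslant G^\sharp$. Set $a=1$ if $E\leqslant gpk$, and $a=\max\{\ua,gpk/E\}$ otherwise. Let $\pi$ be any solution of
\begin{equation}\label{eq:focpi}
(G^\sharp-G)\pi=(n-\vartheta)\ell+K .
\end{equation}
Then $(a,\pi)$ is a stage equilibrium. If $\vartheta$ stays in a compact subset of $(0,1)$, the numbers $\ell,K$ stay bounded, and $I$ stays bounded above, then $\pi$ stays bounded.
\end{lemma}
\begin{proof}
When the rivals retain $a$, we have $\partial R_i/\partial a_i=gpk-E_1a_i+E_2a$, where $E=E_1-E_2$ and
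\[
E_1=gpk+g^2p^2(\gamma_3\sigma_0^2+\gamma_4\sigma_1^2)-\frac{g^2G(\sigma_0^2+\sigma_1^2)}{n^2},\qquad E_2=\frac{n-1}ng^2\sigma_0^2\Big(p\vartheta\gamma_3+\frac Gn\Big).
\]
If $E_1\geqslant0$, then $R_i$ is concave in $a_i$, and $a$ satisfies the first-order conditions. If $E_1<0$, then $G>0$ and $E_2>0$. In that case $a=1$, and $R_i$ increases in $a_i$.

The function $I_i$ is strictly concave in $\pi_i$, because $G<\gamma_1(n-\vartheta)^2$. Its first-order condition at a symmetric profile is \eqref{eq:focpi}.

For the last claim, put $c_\vartheta=\gamma_1(1-\vartheta)(n-1)$. Then
\begin{equation}\label{eq:I}
I=\big[(1-\vartheta)\ell+K\big]\pi+\tfrac12\big[c_\vartheta-(G^\sharp-G)\big]\pi^2 .
\end{equation}
If $G^\sharp-G\geqslant c_\vartheta/2$, then \eqref{eq:focpi} bounds $\pi$. Otherwise \eqref{eq:I} does.
\end{proof}

\emph{Proof of \eqref{eq:identity}.} Let $\vartheta=\theta$ and $a=\alpha a_n^*$. Then \eqref{eq:Rprime} becomes
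\begin{equation}\label{eq:Rtheta}
nR'=g(n-\theta)k(1-\alpha)+g^2G\bar\sigma_n^2a .
\end{equation}
The function $f_n$ is quadratic in $a$, with slope $(1-\theta)gk$ at $0$. Therefore
\[
f_n(t,a)-f_n^*=(1-\alpha^2)\Delta_n+(1-\theta)gka_n^*\,\alpha(1-\alpha).
\]
Now use $R=f_n(t,a)+\frac12g^2G\bar\sigma_n^2a^2$, and eliminate $G$ by \eqref{eq:Rtheta}. \qed

When $R'=0$ and $G\leqslant0$, \eqref{eq:Rtheta} gives
\begin{equation}\label{eq:alpha}
\frac1\alpha=1+\frac{\bar\sigma_n^2ga_n^*}{(n-\theta)k}\,|G| .
\end{equation}

\begin{lemma}\label{lem:ineq}
Let $z>0$ and let $H$ be a symmetric $2\times2$ matrix. Take any stage equilibrium for $\vartheta=\theta$, $G=H_{11}$ and $K=\nu\rho\sqrt zH_{12}$. Put $\Pi=R+I+\frac12\nu^2zH_{22}-f_n^*$.
\begin{enumerate}
\item If $H\geqslant0$, and either $n\geqslant3$ or Condition (I) holds, then $\Pi\geqslant\Lambda$.
\item If $H\leqslant0$ and Condition (I) holds, then $\Pi\leqslant\Lambda$.
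\item If $H\leqslant0$, $\ua=0$ and Condition (II) holds, then $\Pi\leqslant\max\{\Lambda,\Delta_n\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with the sign of the bracket in \eqref{eq:identity}. It is nonpositive exactly when $\Delta_n\leqslant\frac\alpha{1+\alpha}D_n$. Under Condition (I), this holds for all $\alpha\geqslant\ua/a_n^*$. For $n\geqslant3$ it holds for all $\alpha\geqslant1$, because $2\Delta_n\leqslant D_n$. To see the latter, use \eqref{eq:Delta} and $k\geqslant(1-\theta/n)\gamma_4\sigma_1^2ga_n^*$ to get
\[
D_n-2\Delta_n\geqslant\tfrac12\gamma_4\sigma_1^2(ga_n^*)^2\Big[n-4\theta+\frac{2\theta+\theta^2}n\Big].
\]
The last factor is positive for $n\geqslant4$, and equals $(1-\theta)(9-\theta)/3$ for $n=3$.

Next, put $\tilde\pi=\pi_i-\theta\bar\pi$ and $\mathbf e=(\rho\bar\pi,\nu\sqrt z)^\top$. For any investment profile,
\begin{equation}\label{eq:Ihat}
I_i+\tfrac12\nu^2zH_{22}=\ell\tilde\pi-\tfrac12\gamma_1\tilde\pi^2+\tfrac12(1-\rho^2)G\bar\pi^2+\tfrac12\mathbf e^\top H\mathbf e .
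\end{equation}

(1) Let $H\geqslant0$. If $\alpha<1$, then $a<1$ and $R'>0$ by \eqref{eq:Rtheta}, which is impossible. So $\alpha\geqslant1$, $a>\ua$ and $R'\geqslant0$. By \eqref{eq:identity}, $R\geqslant f_n^*$. Insurer $i$ can achieve $\tilde\pi=\ell/\gamma_1$ by changing $\pi_i$. So the equilibrium value of \eqref{eq:Ihat} is at least $\Lambda$.

(2) Let $H\leqslant0$. In the same way, $\alpha\leqslant1$ and $R'\leqslant0$. At a symmetric profile $|\bar\pi|\geqslant|\tilde\pi|$, so \eqref{eq:Ihat} gives
\begin{equation}\label{eq:Iupper}
I+\tfrac12\nu^2zH_{22}\leqslant\frac\Lambda{1+(1-\rho^2)|G|/\gamma_1}\leqslant\Lambda .
\end{equation}
Under Condition (I), \eqref{eq:identity} gives $R\leqslant f_n^*$.

(3) Again $\alpha\leqslant1$ and \eqref{eq:Iupper} holds. Since $R'>0$ at $a=0$, the retention is interior and $R'=0$. By \eqref{eq:alpha} and Condition (II), the middle term of \eqref{eq:Iupper} is at most $\alpha\Lambda$. Since $\Delta_n\leqslant D_n$, \eqref{eq:identity} gives $R-f_n^*\leqslant(1-\alpha)\Delta_n$. Thus $\Pi\leqslant\alpha\Lambda+(1-\alpha)\Delta_n$.
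\end{proof}

\section{\bf Proof of Proposition \ref{prop:pde} and a comparison lemma}\label{app:pde}

Write $\mathcal N[\phi]$ for the left side of \eqref{eq:aux}.

\emph{A barrier.} Fix $0<\iota<2\kappa\bar Z/\nu^2-1$ and put $\Phi=e^{L(T-t)}(z^2+z^{-\iota})$. For any $C_1$, if $L$ is large enough, then
\[
\Phi_t+\kappa(\bar Z-z)\Phi_z+\tfrac12\nu^2z\Phi_{zz}+C_1(\sqrt z+z)|\Phi_z|\leqslant0 .
\]
Indeed, near $z=0$ the leading term is a negative multiple of $z^{-\iota-1}$. Elsewhere the terms other than $\Phi_t$ are at most $C\Phi$.

For values of $\phi_z$ that obey the last bound in \eqref{eq:growth}, the nonlinear terms of $\mathcal N$ are Lipschitz in $\phi_z$ with constant $C_1(\sqrt z+z)$. Put $\phi^\pm=\phi\pm\epsilon(\Phi+1/t)$. At every point where $\phi_z$ and $\phi^\pm_z$ obey that bound with a given constant, we obtain
\begin{equation}\label{eq:barrier}
\pm\big(\mathcal N[\phi^\pm]-\mathcal N[\phi]\big)\leqslant-\epsilon/t^2 ,
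\end{equation}
with $L$ independent of $\epsilon$.

\emph{Stability and uniqueness.} Let $\phi$ be $\phi_2$ plus the right side of \eqref{eq:stab}, and let $\mathcal N$ be built from $F_1$. Then $\mathcal N[\phi]\leqslant0$. Suppose $\phi_1>\phi$ somewhere. For small $\epsilon$, the function $\phi_1-\phi^+$ has a positive maximum with $0<t<T$. At that point $\phi^+_z=\phi_{1,z}$ and $0=\mathcal N[\phi_1]\leqslant\mathcal N[\phi^+]$. This contradicts \eqref{eq:barrier}. So \eqref{eq:stab} holds, and uniqueness follows.

\emph{Existence.} Write $\phi=w_n^*+\varphi(t,\xi)$ with $\xi=\sqrt z$. Equation \eqref{eq:aux} becomes
\begin{equation}\label{eq:xi}
\varphi_t+\frac{\nu^2}8\varphi_{\xi\xi}+\Big(\frac{c_1}\xi-\frac{\tilde\kappa(t)\xi}2\Big)\varphi_\xi-c_2\varphi_\xi^2+\mathsf S\big(t,\tilde m(t)\xi-c_3\varphi_\xi\big)=0,\qquad\varphi(T,\cdot)=0 .
\end{equation}
The constants are $c_1=\kappa\bar Z/2-\nu^2/8>0$, $c_2=\gamma_2(1-\rho^2)\nu^2/8$ and $c_3=\gamma_1\nu\rho/2$. The functions $\tilde\kappa=\kappa+m\nu\rho+8c_2\beta$ and $\tilde m=m-2c_3\beta$ are smooth. The function $\mathsf S(t,\ell)=(d(t)-\omega\ell^2/(2\gamma_1))^+$ is bounded and globally Lipschitz.

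Mollify $\mathsf S$, and replace the square by a smooth Lipschitz function that agrees with it on $[-C_0,C_0]$. The resulting equation has a classical solution on $1/j<\xi<j$ with zero Neumann data. The maximum principle gives $0\leqslant\varphi\leqslant T\sup\mathsf S$.

The derivative $\varphi_\xi$ vanishes on the parabolic boundary and solves a linear equation. Its zeroth-order coefficient $-c_1/\xi^2-\tilde\kappa/2$ is bounded above, and its free term $\tilde m\,\partial_\ell\mathsf S$ is bounded. Both bounds are independent of $j$, $C_0$ and the mollification. Hence $|\varphi_\xi|\leqslant C_0$ when $C_0$ is large, and the truncation is inactive.

Local $W^{1,2}_p$ and Schauder estimates \citep[Chapter IV]{LSU} now give a subsequence converging to a solution of \eqref{eq:xi} in $C^{1,2}([0,T]\times(0,\infty))$. Since $\varphi$ and $\varphi_\xi$ are bounded, $\phi\in\mathscr W$.

\emph{Positivity.} If $d\leqslant0$, then $w_n^*$ solves \eqref{eq:aux}. In general, $\varphi\geqslant0$ is a supersolution of a linear equation with locally bounded coefficients. If $\varphi(0,\xi_0)=0$, the strong maximum principle gives $\varphi\equiv0$. Then $\mathsf S(t,\tilde m\xi)\equiv0$, and letting $\xi\to0$ gives $d\leqslant0$. \qed

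\begin{lemma}\label{lem:comp}
Let $(w,a,\pi)$ be a regular equilibrium.
\begin{enumerate}
\item If $n\geqslant3$ or Condition (I) holds, then $w\geqslant w_n^*$.
\item If Condition (I) holds, then $w\leqslant w_n^*$.
\item If $\ua=0$ and Condition (II) holds, then $w\leqslant\bar w_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following consequence of the maximum principle of \citet{Tso}, with time reversed. Suppose a continuous function $u$ has locally bounded weak derivatives $u_t$, $Du$, $D^2u$, where $D$ is the spatial derivative, and has a strict local maximum at an interior point. Then every neighborhood of that point contains a set of positive measure on which $u_t\leqslant0$ and $D^2u\leqslant0$.

For (2) take $\phi=w_n^*=\phi[0,1]$, and for (3) take $\phi=\bar w_n$. Suppose $w>\phi$ somewhere. Fix $\epsilon$ so small that $w>\phi^+$ somewhere. For large $j$, the function $w-\phi^+-\sqrt{1+y^2}/j$ has a positive maximum at a point $P_j$ with $0<t_j<T$. By \eqref{eq:growth}, these points lie in one strip and $\inf_jt_j>0$.

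Subtract $|P-P_j|^4$ to make the maximum strict, and apply the principle above. We obtain points arbitrarily close to $P_j$ at which its conclusion holds together with \eqref{eq:main}, the stage equilibrium property and the bounds in the definition of $\mathscr W$. Choose one such point for each $j$, within distance $1/j$ of $P_j$, and so close that $(w_y,w_z)$ differs from its value at $P_j$ by at most $1/j$.

Along a subsequence, the values of $t,z,a,\pi$ and of $w_t,Dw,D^2w$ at these points converge. We keep the same names for the limits. They still form a stage equilibrium satisfying \eqref{eq:main}, and
\[
w_y=0,\qquad w_z=\phi^+_z,\qquad w_t\leqslant\phi^+_t,\qquad H:=\begin{pmatrix}w_{yy}&w_{yz}\\w_{yz}&w_{zz}-\phi^+_{zz}\end{pmatrix}\leqslant0 .
\]
By Lemma \ref{lem:ineq}(2) or (3),
\[
0=\cL w+R+I\leqslant\cL\phi^++f_n^*+\Pi\leqslant\mathcal N[\phi^+].
\]
Since $\phi^+_z=w_z$ obeys \eqref{eq:growth} and $\mathcal N[\phi]=0$, this contradicts \eqref{eq:barrier}.

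For (1), take $\phi=w_n^*$ and apply the same argument to $\phi^--w$. All inequalities are reversed, and Lemma \ref{lem:ineq}(1) gives the contradiction.
\end{proof}

\section{\bf Construction of equilibria}\label{app:con}

For a function $w$, put $q[w]=(w_t,w_y,w_z,w_{yz},w_{zz})$. Its \emph{jet} at $P=(t,y,z)$ is $(P,q[w](P),w_{yy}(P))$. Fast oscillations in $y$ move the last entry and hardly affect the others.

\begin{lemma}\label{lem:osc}
Let $O\subset\R^3$ and $U\subset O\times\R^5\times\R$ be open, with the last coordinate bounded on $U$. Let $\phi(t,z)$ be of class $C^{1,2}$, with jet in $U$ at every point of $O$. Let $\epsilon_0:O\to(0,1]$ be continuous. Then there is a function $v$ on $\R^3$ with the following properties.
\begin{enumerate}
\item $v$ and $q[v]$ are continuous, vanish outside $O$, and satisfy $|v|+|q[v]|\leqslant\epsilon_0$ on $O$.
\item The weak derivative $v_{yy}$ is bounded and vanishes almost everywhere outside $O$.
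\item The jet of $\phi+v$ lies in $\partial U$ almost everywhere in $O$.
\end{enumerate}
\end{lemma}
\begin{proof}
Norms and inner products are those of $L^2(O,e^{-|P|}\rd P)$. Starting from $v_0=0$, we construct $v_j\in C_c^\infty(O)$ such that the jet of $\phi+v_j$ lies in $U$ throughout $O$. Let $\varrho_j(P)$ be the distance from this jet to the complement of $U$. It is positive, continuous and bounded. Choose $\chi\in C_c^\infty(O)$ with $0\leqslant\chi\leqslant\varrho_j/2$ and $\|\chi\|\geqslant\|\varrho_j\|/3$. Set
\[
v_{j+1}=v_j+N^{-2}\chi\sin(Ny),\qquad e_j=(v_{j+1}-v_j)_{yy}.
\]
As $N\to\infty$, the increments of $v$ and $q[v]$ are $O(1/N)$, and $e_j=-\chi\sin(Ny)+O(1/N)$. So $e_j\to0$ weakly and $\|e_j\|^2\to\|\chi\|^2/2$. On the support of $\chi$, both $\varrho_j$ and $\epsilon_0$ are bounded away from zero. We can therefore fix $N$ so large that the new jet lies in $U$ and
\[
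|v_{j+1}-v_j|+|q[v_{j+1}-v_j]|\leqslant2^{-j-1}\epsilon_0,\qquad\|e_j\|\geqslant\|\varrho_j\|/5,\qquad\sum_{i<j}|\langle e_i,e_j\rangle|\leqslant2^{-j}.
\]

The first bound gives a uniform limit $v$ satisfying (1). The third gives
\[
\bigg|\,\Big\|\sum_{j=l}^{l'}e_j\Big\|^2-\sum_{j=l}^{l'}\|e_j\|^2\bigg|\leqslant2^{2-l}.
\]
The partial sums $(v_j)_{yy}$ are uniformly bounded, so the case $l=0$ shows that $\sum\|e_j\|^2<\infty$. The same inequality then shows that $(v_j)_{yy}$ is Cauchy. Its limit, extended by zero, is $v_{yy}$, which proves (2). Finally, $\|\varrho_j\|\to0$. Along a subsequence, the jets converge and $\varrho_j\to0$ almost everywhere. This proves (3).
\end{proof}

For $\vartheta\in(0,1)$ and $G<G^\sharp$, let $\mathcal H(t,\vartheta,\ell,K,G)$ be $R+I$ at the stage equilibrium of Lemma \ref{lem:select}. This function is continuous. For $M>0$,
\begin{equation}\label{eq:two}
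\mathcal H(t,\theta,\ell,0,0)=f_n^*+\Lambda,\qquad\mathcal H(t,\theta,\ell,0,-M)=f_n^*+\Lambda+d_M(t)-\omega_M\Lambda .
\end{equation}
Here $d_M$ is the value of $R-f_n^*$ at $G=-M$, and it is Lipschitz in $t$. With $\tau=G^\sharp/(G^\sharp+M)$, equation \eqref{eq:focpi} gives $(1-\theta)\pi=\tau\ell/\gamma_1$, and hence
\[
\omega_M=(1-\tau)^2+\frac{M\tau^2}{\gamma_1(1-\theta)^2}>0,\qquad\lim_{M\to\infty}\omega_M=1 .
\]

\begin{proposition}\label{prop:con}
For all $M,c>0$ there is a regular equilibrium with $\inf a>0$ and $w(0,y,z)=\phi[d_M-c,\omega_M](0,z)$ for all $(y,z)$.
\end{proposition}
\begin{proof}
Let $\phi=\phi[d_M-c,\omega_M]$. With $\ell$ and $\Lambda$ computed from $\phi$, set
\[
O=\{(t,y,z)\in\mathcal D:\ 0<t<T,\ d_M(t)-c-\omega_M\Lambda>0\}.
\]
On $O$, both $\ell$ and $\cL\phi$ are bounded. By \eqref{eq:aux} and \eqref{eq:two},
\begin{equation}\label{eq:signs}
\cL\phi+\mathcal H(t,\theta,\ell,0,0)<0,\qquad\cL\phi+\mathcal H(t,\theta,\ell,0,-M)=c\qquad\text{on }O .
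\end{equation}

Regard $\vartheta,\ell,K,G$ and $\cL$ as functions of a jet. Let $U$ be the open set of jets over $O$ with
\[
0<\vartheta<1,\qquad-M<G<G^\sharp,\qquad\cL+\mathcal H(t,\vartheta,\ell,K,G)<0 .
\]
By \eqref{eq:signs}, it contains the jets of $\phi$. Apply Lemma \ref{lem:osc} with $\epsilon_0=\epsilon/(1+z)$, and put $w=\phi+v$. Then $w\in\mathscr W$, and $w=\phi$ at $t=0$.

Passing from $\phi$ to $w$ changes $\vartheta,\ell,K$ and $\cL$ by at most $C\epsilon$. Fix $\epsilon$ so small that $\vartheta$ stays in a compact subset of $(0,1)$ and
\begin{equation}\label{eq:wall}
\cL w+\mathcal H(t,\vartheta,\ell,K,-M)\geqslant c/2\qquad\text{on }O .
\end{equation}
This is possible by \eqref{eq:signs} and the uniform continuity of $\mathcal H$ on compact sets.

Define $a$ by Lemma \ref{lem:select}. Since $G\geqslant-M$, the number $E$ is bounded above, and so $\inf a>0$. It remains to choose $\pi$ so that \eqref{eq:main} holds. Almost every point falls into one of three cases.

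\emph{Case 1: the point lies outside $O$, and the jets of $w$ and $\phi$ agree.} Take $\pi$ from \eqref{eq:focpi}. Then \eqref{eq:main} is \eqref{eq:aux}.

\emph{Case 2: the point lies in $O$, the jet lies in $\partial U$, and $G<G^\sharp$.} Take $\pi$ from \eqref{eq:focpi}. By continuity, $\cL w+\mathcal H\leqslant0$. By \eqref{eq:wall}, $G\neq-M$. Since the jet is not in $U$, we conclude that $\cL w+\mathcal H=0$.

\emph{Case 3: the point lies in $O$, the jet lies in $\partial U$, and $G=G^\sharp$.} Approximate the jet by jets in $U$. Along this sequence $I<-\cL-R$ is bounded above, so the investments are bounded by Lemma \ref{lem:select}. A limit of them solves \eqref{eq:focpi} and gives $\cL w+R+I\leqslant0$. As $G=G^\sharp$, every real $\pi$ then solves \eqref{eq:focpi} and yields a stage equilibrium. By \eqref{eq:I}, $\cL w+R+I$ is a quadratic in $\pi$ with positive leading coefficient, and it takes a nonpositive value. Let $\pi$ be its larger root.

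These choices are Borel. On the remaining null set put $(a,\pi)=(a_n^*,0)$. On $O$, the quantity $I=-\cL w-R$ is bounded, so $\pi$ is bounded by Lemma \ref{lem:select}. Outside $O$, we have $|\pi|\leqslant C|\ell|\leqslant C(1+\sqrt z)$. Thus $(w,a,\pi)$ is a regular equilibrium.
\end{proof}

By \eqref{eq:stab}, the number $\phi[d_M-c,\omega_M](0,z)$ is continuous in $c\geqslant0$. It equals $w_n^*(0,z)$ for large $c$. Hence
\begin{equation}\label{eq:range}
\big[w_n^*(0,z),\ \phi[d_M,\omega_M](0,z)\big)\subset\mathcal V_n(y,z)\qquad\text{for every }M>0 .
\end{equation}

\section{\bf Proofs of Theorems \ref{thm:threshold}, \ref{thm:values} and \ref{thm:mf}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Under Condition (I), Lemma \ref{lem:comp} gives $w=w_n^*$. Then $\vartheta=\theta$ and $G=K=0$. By \eqref{eq:Rtheta} and \eqref{eq:focpi}, the only stage equilibrium is $(a_n^*,\pi^*)$.

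Suppose Condition (I) fails at a time $t_1$. At that time, the bracket in \eqref{eq:identity} is positive for $\alpha=\ua/a_n^*$, and hence for some $\alpha\in(\ua/a_n^*,1)$. Choose $M=|G|$ by \eqref{eq:alpha}. Then $\alpha a_n^*$ is the retention of Lemma \ref{lem:select} at $t_1$, and \eqref{eq:identity} gives $d_M(t_1)>0$. Part (2) follows from \eqref{eq:range} and from Propositions \ref{prop:pde} and \ref{prop:con} with $0<c<\max d_M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
The bounds are parts (1) and (3) of Lemma \ref{lem:comp}, and $w_n^*(0,z)\in\mathcal V_n(y,z)$. Let $M\to\infty$. By \eqref{eq:alpha}, $\alpha\to0$ uniformly in $t$. By \eqref{eq:identity}, $d_M\to\Delta_n$ uniformly. Since also $\omega_M\to1$, we have $(d_M-\omega_M\Lambda)^+\to(\Delta_n-\Lambda)^+$ uniformly in $t$ and $\Lambda\geqslant0$. By \eqref{eq:stab}, $\phi[d_M,\omega_M]\to\bar w_n$. Now apply \eqref{eq:range}.
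\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
(1) The functions $f_n^*$ and $\Delta_n$ differ from their limits by $O(1/n)$, uniformly in $t$. By \eqref{eq:stab}, so do $w_n^*$ and $\bar w_n$, uniformly in $(t,z)$. Condition (II) holds for large $n$, so Theorem \ref{thm:values} applies.

(2) We have $\theta\leqslant\theta_\infty<\theta_n$, so Theorem \ref{thm:threshold}(1) applies. Moreover $a_n^*\to a_\infty^*$, and $\pi^*$ does not depend on $n$.

(3) Now $\Delta_\infty(0)>0$, and Proposition \ref{prop:pde} gives the strict inequality. By (1), there is $\epsilon>0$ such that, for all large $n$, some regular equilibrium has $w(0,y,z)\geqslant w_n^*(0,z)+\epsilon$. Take any of its plays.

On the same probability space, consider the closed-form play. Let $\zeta^*$ be its volatility \eqref{eq:zeta}, and put $h^*=-\Gamma\zeta^*$. By \eqref{eq:ito}, $h^*$ attains the infimum in \eqref{eq:J} for the closed-form play. Use $h^*$ as a trial distortion in the other play. Its first component is $-m\sqrt Z$, so the expected payoff does not depend on the investment. As a function of the common retention, the drift of $X_i-\theta\bar X$ under $\mathbb Q^{h^*}$ is concave, with slope \eqref{eq:slope} at $a_n^*$. Therefore
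\[
\epsilon\leqslant C\,\E^{\mathbb Q^{h^*}}\Xi_n,\qquad\Xi_n:=\int_0^T(a_n^*-a^{(n)})^+\rd t\in[0,T],
\]
with $C$ independent of $n$.

The first two components of $h^*$ do not depend on $n$, and the others have bounded Euclidean norm. So the relative entropy of $\mathbb Q^{h^*}$ is at most a constant $C_2$ independent of $n$. For every $N>0$, the entropy inequality gives
\[
N\,\E^{\mathbb Q^{h^*}}\Xi_n\leqslant C_2+\log\E e^{N\Xi_n}.
\]
If $\E\Xi_n\to0$ along a subsequence, then $N\epsilon\leqslant CC_2$ for every $N$, which is impossible. Since $a_n^*\to a_\infty^*$ uniformly, (3) follows.

(4) For $n\geqslant3$ we have $D_n>\Delta_n$, so Condition (I) is equivalent to $\ua\geqslant\ua_n$. The first claim follows from Theorem \ref{thm:threshold}. The second follows from the uniform convergence $D_n/n\to kga_\infty^*/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abreu et al.(1991)]{AMP}
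Abreu, D., Milgrom, P. and Pearce, D. (1991). Information and timing in repeated partnerships. \emph{Econometrica}, 59, 1713--1733.

\bibitem[Bayraktar and Horikawa(2026)]{BH}
Bayraktar, E. and Horikawa, H. (2026). Quantitative convergence rates for extended mean field games with volatility control. arXiv:2601.07028.

\bibitem[Bensoussan et al.(2014)]{BSYY}
Bensoussan, A., Siu, C. C., Yam, S. C. P. and Yang, H. (2014). A class of non-zero-sum stochastic differential investment and reinsurance games. \emph{Automatica}, 50, 2025--2037.

\bibitem[Buckdahn et al.(2004)]{BCR}
Buckdahn, R., Cardaliaguet, P. and Rainer, C. (2004). Nash equilibrium payoffs for nonzero-sum stochastic differential games. \emph{SIAM J. Control Optim.}, 43, 624--642.

\bibitem[Cardaliaguet et al.(2019)]{CDLL}
Cardaliaguet, P., Delarue, F., Lasry, J.-M. and Lions, P.-L. (2019). \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press.

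\bibitem[Cardaliaguet and Rainer(2020)]{CR}
Cardaliaguet, P. and Rainer, C. (2020). An example of multiple mean field limits in ergodic differential games. \emph{NoDEA Nonlinear Differential Equations Appl.}, 27.

\bibitem[Dacorogna and Marcellini(1999)]{DM}
Dacorogna, B. and Marcellini, P. (1999). \emph{Implicit Partial Differential Equations}. Birkh\"auser.

\bibitem[De Lellis and Sz\'ekelyhidi(2009)]{DS}
De Lellis, C. and Sz\'ekelyhidi, L. (2009). The Euler equations as a differential inclusion. \emph{Ann. of Math.}, 170, 1417--1436.

\bibitem[Du et al.(2026)]{DLW}
Du, K., Liang, G. and Wu, Z. (2026). Robust Nash equilibria in competitive investment and consumption games with relative performance. arXiv:2611.36589.

\bibitem[Espinosa and Touzi(2015)]{ET}
Espinosa, G.-E. and Touzi, N. (2015). Optimal investment under relative performance concerns. \emph{Math. Finance}, 25, 221--257.

\bibitem[Guan, Liang and Xia(2024)]{GLX}
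Guan, G., Liang, Z. and Xia, Y. (2024). Many-insurer robust games of reinsurance and investment under model uncertainty in incomplete markets. arXiv:2412.09157.

\bibitem[H\"ollig(1983)]{Hollig}
H\"ollig, K. (1983). Existence of infinitely many solutions for a forward backward heat equation. \emph{Trans. Amer. Math. Soc.}, 278, 299--316.

\bibitem[Hu and Kong(2026)]{HK}
Hu, R. and Kong, B. (2026). Endogenous reinsurance pricing in large competitive insurance markets: finite-player and mean field analysis. arXiv:2606.27150.

\bibitem[Krylov(1980)]{Krylov}
Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.

\bibitem[Lacker(2020)]{Lacker}
Lacker, D. (2020). On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 30, 1693--1761.

\bibitem[Lacker and Zariphopoulou(2019)]{LZ}
Lacker, D. and Zariphopoulou, T. (2019). Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance}, 29, 1003--1038.

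\bibitem[Ladyzhenskaya et al.(1968)]{LSU}
Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

\bibitem[Maenhout(2004)]{Maenhout}
Maenhout, P. J. (2004). Robust portfolio rules and asset pricing. \emph{Rev. Financ. Stud.}, 17, 951--983.

\bibitem[Sannikov and Skrzypacz(2007)]{SS}
Sannikov, Y. and Skrzypacz, A. (2007). Impossibility of collusion under imperfect monitoring with flexible production. \emph{Amer. Econ. Rev.}, 97, 1794--1823.

\bibitem[Tso(1985)]{Tso}
Tso, K. (1985). On an Aleksandrov--Bakel'man type maximum principle for second-order parabolic equations. \emph{Comm. Partial Differential Equations}, 10, 543--553.

\bibitem[Zhang(2006)]{Zhang}
Zhang, K. (2006). Existence of infinitely many solutions for the one-dimensional Perona--Malik model. \emph{Calc. Var. Partial Differential Equations}, 26, 171--199.

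\end{thebibliography}
\end{document}
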